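# Tight Regret–Oracle Trade-offs for Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many regression problems must a reinforcement learning agent solve? Kong et al. (2021) obtain $\widetilde O(\mathrm{poly}(dH)\sqrt K)$ regret over $K$ episodes of horizon $H$ with a function class of complexity $d$, but they call a least-squares oracle for each of the $A$ actions at every visited state. For contextual bandits, $O(\log\log K)$ calls in total already give regret of order $\sqrt{AK}$. We determine the optimal regret under a total budget of $N$ calls, for every horizon and every $N$ above a $\widetilde O(\mathrm{poly}(dH))$ threshold. Up to $\widetilde O(\mathrm{poly}(dH))$ factors, it is

$$\min\Big\{K,\ (1+A/N)^{\,1-2^{-H}}\sqrt K\Big\}.$$

Each additional step of horizon therefore strictly raises the exponent. With polylogarithmically many calls, the bandit rate $\sqrt{AK}$ is unattainable already for $H=2$, and the optimal rate becomes $A\sqrt K$ once $H\ge\log_2\log_2A$. The lower bound holds for an exact oracle and allows unlimited computation between calls.

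## 1. Introduction

Reinforcement learning (RL) with general function approximation is usually built on supervised regression. Fitting a model is the expensive step, so the number of fits is a basic measure of computational cost. For contextual bandits, Simchi-Levi & Xu (2022) showed that $O(\log\log K)$ fits give regret of order $\sqrt{AK}$.

For RL, Wang et al. (2020) obtained regret $\widetilde O(\mathrm{poly}(dH)\sqrt K)$ with no polynomial dependence on $A$. Kong et al. (2021) made their method efficient through online sub-sampling, so that the policy is recomputed only $\widetilde O(\mathrm{poly}(dH))$ times. Executing the policy still takes about $KHA$ small regression problems, because the bonus is defined by an optimization at each state-action pair. The extended version of their paper asks how few oracle calls an RL algorithm can make. Our goal is *to determine the best regret achievable with a given total number of regression calls.*

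We find that the answer is a power of $A/N$ whose exponent is $\frac12,\frac34,\frac78,\dots$ for $H=1,2,3,\dots$. Ignoring $\widetilde O(\mathrm{poly}(dH))$ factors, this has three consequences.

- Regret independent of $A$ requires $A$ calls in total, and $A$ calls suffice.
- Regret $\sqrt{AK}$ takes $A^{(2^{H-1}-1)/(2^H-1)}$ calls. This is $A^{1/3}$ for two steps and tends to $\sqrt A$.
- With polylogarithmically many calls and $H\ge\log_2\log_2A$, average regret $\epsilon$ takes $A^2/\epsilon^2$ episodes, compared with $A/\epsilon^2$ for contextual bandits.

Both bounds come from the same mechanism. One regression call can search about $b^2$ state-action pairs for a value that is $b$ times larger than its surroundings. A good action that goes undetected leads to states the learner rarely sees, and at rare states an even better action can go undetected. With $t=A/N$, the undetected advantage at step $h$ obeys $t_h^2=t\,t_{h-1}$. Our hard instance realizes this recursion. Our algorithm multiplies its bonus at step $h$ by exactly $t_h$.

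## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mu(g)=\sum_z\mu(z)g(z)$ for a measure $\mu$. The letters $c,C$ denote absolute constants. The notation $\widetilde O$ hides powers of $\iota=\lceil\log_2(2KHA/\delta)\rceil$, where $\delta$ is the failure probability.

### 2.1. Episodic Markov Decision Process

An MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A$, a horizon $H$ and kernels $P_h$. Rewards are random, lie in $[0,1]$ and have means $r_h$. The initial state is drawn from a fixed distribution, so $H=1$ is the contextual bandit problem.

Policies may be randomized and history-dependent. Let $J(\pi)$ be the expected return, $\pi^*$ an optimal policy, and $\Delta(\pi)=J(\pi^*)-J(\pi)$. If $\pi^k$ is played in episode $k$, then $\mathrm{Regret}(K)=\sum_{k\le K}\Delta(\pi^k)$. We write $\mathcal T_hV=r_h+P_hV$.

### 2.2. Function Classes and Complexity Measures

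Let $\mathcal F$ be a class of functions $\mathcal S\times\mathcal A\to[0,H+1]$. We use the assumption of Wang et al. (2020) and Kong et al. (2021).

**Assumption 1.** $\mathcal T_hV\in\mathcal F$ for all $h\in[H]$ and all $V:\mathcal S\to[0,H]$.

The eluder dimension $\dim_E(\mathcal F,\gamma)$ (Russo & Van Roy, 2013) is the greatest length of a sequence $z_1,z_2,\dots$ of state-action pairs with the following property. For some $\gamma'\ge\gamma$ and every $j$, there is $g_j\in\mathcal F-\mathcal F$ with $\sum_{i<j}g_j(z_i)^2\le\gamma'^2<g_j(z_j)^2$.

Let $\mathcal N(\mathcal F,\gamma)$ be the sup-norm covering number. With $\gamma=(2KHA)^{-20}$, the learner is given a number

$$d\ge\max\{1,\ \dim_E(\mathcal F,\gamma),\ \log\mathcal N(\mathcal F,\gamma)\}.$$

### 2.3. Oracle Complexity

The learner accesses $\mathcal F$ only through a weighted least-squares oracle. A call submits finitely many triples $(w,z,y)\in\mathbb R_+\times(\mathcal S\times\mathcal A)\times\mathbb R$ and receives a minimizer of $\sum w(f(z)-y)^2$ over $f\in\mathcal F$. Returned functions can be evaluated anywhere at no charge. The budget $N$ counts all calls, including those made while acting.

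For $t\ge1$, we use throughout the notation

$$t_h=t^{1-2^{-h}},\qquad\text{so that}\qquad t_0=1,\quad t_h^2=t\,t_{h-1}.\tag{1}$$

## 3. Lower Bound via Hidden Spikes

### 3.1. The Random MDP

Fix $t\in[64,A/8]$. Let $\xi=1/(200KHA^2)$, $S=\xi^{-4}$, $\mathcal S=[S]$ and $n=SA$. Define

$$q_h=\frac1{2t_{h-1}},\qquad b_h=2t_h-1,\qquad p_h=1-(1-q_h)^{1/A}.$$

Since $p_h\le2q_h/A$, equation (1) gives

$$p_hb_h^2\le4t/A.\tag{2}$$

Let $\mathsf D(p,b)$ be the mean-zero law with masses $p$, $(1-p-pb)/2$ and $(1-p+pb)/2$ at $b$, $1$ and $-1$. Draw independent *tables* $\phi_1,\dots,\phi_H\in\mathbb R^{\mathcal S\times\mathcal A}$, where $\phi_h$ has i.i.d. entries from $\mathsf D(p_h,b_h)$.

An entry equal to $b_h$ is a *spike*. Let $G_h$ be the set of states with a spike in $\phi_h$. Each state lies in $G_h$ with probability $q_h$. The tables are *balanced* if $\big||G_h|-q_hS\big|\le\xi q_hS$ for all $h$.

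The initial state is uniform. At step $h<H$, the pair $z$ leads to a uniform state of $G_{h+1}$ with probability $q_{h+1}(1+\phi_h(z))$, and otherwise to a uniform state outside $G_{h+1}$. In particular, a spike leads to $G_{h+1}$ with certainty. At step $H$, and at all steps if the tables are unbalanced, the next state is uniform on $\mathcal S$.

The only nonzero reward is at step $H$. It is Bernoulli with mean $\frac12+\eta\phi_H(z)$, where

$$\eta=\tfrac1{100}\min\{K^{-1/2},\ t_H^{-1}\}.$$

### 3.2. The Function Class

Fix a set $\mathcal V\subset\{\pm1\}^{\mathcal S\times\mathcal A}$ of $n^{O(1)}$ *decoys*, chosen in Lemma 2 independently of the tables. The class $\mathcal F$ consists of all $[0,H+1]$-valued functions

$$\alpha_0+\alpha_1v,\qquad v\in\mathcal V\cup\{\phi_1,\dots,\phi_H\},\quad\alpha_0\pm\alpha_1\in[0,H+1].$$

Every backup $\mathcal T_hV$ has this form with $v=\phi_h$, so Assumption 1 holds.

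Let $\mathcal F_0$ be the subclass with $v\in\mathcal V$, and fix an oracle for $\mathcal F_0$. The oracle for $\mathcal F$ returns the same answer whenever that answer is optimal over $\mathcal F$.

### 3.3. Theoretical Guarantee

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K,H,A,N\ge1$ satisfy*

$$t:=\frac{cA}{NH\log(2KHA)}\ge64.$$

*For every learner making at most $N$ calls, there is an instance satisfying Assumption 1 with $d\le C(H+\log(2KHA))^2$ on which*

$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac1{600}\min\big\{K,\ t^{1-2^{-H}}\sqrt K\big\}.$$

## 4. Matching Algorithm via Group Probing

Here and in Sections A, D and E, we divide the rewards and $\mathcal F$ by $H$. Value functions then lie in $[0,1]$ and members of $\mathcal F$ in $[0,2]$. The algorithm has a parameter $t\in[1,A]$. Pseudocode is in Section A.

### 4.1. Exploration Bonus

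Our bonus is built from an *envelope* $\omega=(\sigma^2+\sum_{g\in E}g^2)^{1/2}$, where $E$ is a small ensemble of rescaled differences of oracle outputs. Evaluating it needs no optimization.

To grow $E$, we put random labels on a random group of state-action pairs and call the oracle. This tests whether $\omega$ is much too small anywhere in the group. The resulting bonus can still fail to be optimistic, but we control the total mass of its failures.

### 4.2. Planning with Levels

The algorithm runs in phases $\epsilon=1,\frac12,\frac14,\dots$. Each phase inherits estimated action gaps, or *costs*, $c_h:\mathcal S\times\mathcal A\to[0,1]$ with $\min_ac_h(s,a)=0$.

The *levels* are $\epsilon,2\epsilon,4\epsilon,\dots,1$. Along a trajectory, $\Lambda_0=\epsilon$, and $\Lambda_h$ is the least level that is at least $\max\{\Lambda_{h-1},c_h(s_h,a_h)\}$. We plan on augmented states $x_h=(s_h,\Lambda_{h-1})$ and write $\Lambda_h=\lambda_h(x_h,a_h)$.

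The *smoothing* $\tilde\pi$ of a policy $\pi$ takes a uniform action with probability $1/(2H)$ at each step and follows $\pi$ otherwise. A *$\lambda$-capped episode* follows $\tilde\pi$ until it proposes an action of cost above $\lambda$. The episode is then *interrupted*: that action and all later ones are replaced by zero-cost actions.

A phase ends when the planner finds no policy whose bonus substantially exceeds a penalty proportional to its level.

### 4.3. Theoretical Guarantee

**Theorem 2.** *Under Assumption 1, there is $N_0=\widetilde O(d^3H^3)$ such that the following holds for every $N\ge N_0$. With $t=\max\{1,N_0A/N\}$, Algorithm 1 makes at most $N$ calls and, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)=\widetilde O\big(d^{7/2}H^{9/2}\,t^{1-2^{-H}}\sqrt K\big).$$

*On the same event it changes its policy $\widetilde O(dH)$ times.*

Together with the trivial upper bound $KH$ and the classical $\Omega(\sqrt K)$ lower bound, Theorems 1 and 2 give the rate in the abstract whenever $A\ge2$ and $d\ge C(H+\log(2KHA))^2$.

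## 5. Conclusion

We have determined how regret depends on the oracle budget and the number of actions at every horizon. The trade-off separates RL from contextual bandits by a polynomial factor.

The dependence on $d$ and $H$ remains open, and ours is worse than that of algorithms with unrestricted oracle access. The lower bound concerns black-box access to $\mathcal F$. It does not apply to learners that exploit explicit structure, such as known linear features.

---

**Organization.** Section A specifies the algorithm and Section B discusses earlier work. Section C proves the lower bound. Section D analyzes the envelope procedure, and Section E proves the upper bound.

## A. Deferred Notations and Algorithms

### A.1. Parameters and Notations

Take $C_1,\dots,C_4$ sufficiently large, in that order, and set

$$\kappa=C_1d\iota,\qquad m=\lceil C_2d\iota^4\rceil,\qquad\beta=C_3m\kappa\iota,$$

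$$\theta=\frac1{32H^2},\qquad\zeta=\frac{t}{200HA\iota},\qquad M=\lceil C_4\iota^2\kappa/\zeta\rceil.$$

In phase $\epsilon$, set

$$R_h=\frac{\epsilon}{10^5H^2\iota m^2\kappa^2t_h},\qquad\sigma_{h,\lambda}=\frac{\theta\lambda}{5t_h},\qquad n_\lambda=\Big\lceil\frac{100\beta}{R_H\sigma_{H,\lambda}}\Big\rceil.$$

Let $\mathrm{Fit}_h(V)$ be the unweighted least-squares fit of the observed reward plus $V(s_{h+1})$, using all step-$h$ transitions of the current phase. Define

$$\nu_{h,\lambda}=\frac1{n_\lambda}\sum_{\text{episodes}}\ \sum_{a:\,\lambda_h(x_h,a)=\lambda}\tilde\pi_h(a\mid x_h)\,\mathbf 1_{(s_h,a)},$$

where $\mathbf 1_z$ is the unit mass at $z$. The outer sum runs over the $\lambda$-capped episodes of the phase that were not interrupted before step $h$, each with its own policy $\tilde\pi$. This measure includes actions that were not played.

### A.2. Algorithms

**Algorithm 1 (Main algorithm).** Set $c_h\equiv0$. For $\epsilon=1,\frac12,\dots$, discard the old data, take any policy $\pi$ on augmented states, and repeat the following *round*.

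1. For each level $\lambda$ in increasing order, run $n_\lambda$ $\lambda$-capped episodes of $\tilde\pi$.
2. Set $V_{H+1}=X_{H+1}=0$. For $h=H,\dots,1$:
   - Set $\hat r_h=\mathrm{Fit}_h(0)$ and $\hat q_h=\mathrm{Fit}_h(V_{h+1})$.
   - Set $Q_h=\min\{\hat q_h,(H-h+1)/H\}$ and $V_h=\max_aQ_h(\cdot,a)$.
   - For each $\lambda$, set $f_{h,\lambda}=\mathrm{Fit}_h(X_{h+1}(\cdot,\lambda))$ and
   $$(E_{h,\lambda},\omega_{h,\lambda})=\mathrm{Envelope}\big(\nu_{h,\lambda},\{\hat r_h,\hat q_h,f_{h,\lambda}\},\sigma_{h,\lambda},R_h\big).$$
   - For $x=(s,\Lambda)$ and $\lambda=\lambda_h(x,a)$, set
   $$Y_h(x,a)=(f_{h,\lambda}-\hat r_h+3t_h\omega_{h,\lambda})(s,a)-\theta\lambda.$$
   - Let $\pi_h$ be greedy for $Y_h$, and let $X_h$ be $\max_aY_h(\cdot,a)$ clipped to $[0,1]$.
3. Let $\bar X$ be the average of $X_1(s_1,\epsilon)$ over the first $n_\epsilon$ initial states of the phase. If $\bar X\le\epsilon/(64H)$, set $c_h\leftarrow V_h-Q_h$ for all $h$ and end the phase.

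Stop after $K$ episodes. If the oracle budget runs out, act arbitrarily.

**Algorithm 2 (Envelope$(\nu,\mathcal C,\sigma,R)$).** Let $i_0=\lceil\log_2(2/\sigma)\rceil$, $\bar\sigma=2^{i_0}\sigma$ and $E=\emptyset$. At all times,

$$\omega=\Big(\bar\sigma^2+\sum_{g\in E}g^2\Big)^{1/2},\qquad\|g\|^2=\nu(g^2/\omega).$$

Perform the following *stage* $i_0$ times, then return $(E,\omega)$.

1. Halve $\bar\sigma$ and every member of $E$.
2. Run Probe$(\tau)$ $M$ times for each $\tau\in\{1,2,4,\dots,2^{i_0}\}$. If some output $g$ has $|g(z)|>\omega(z)$ at a point of $\operatorname{supp}\nu$, add one such $g$ to $E$ and repeat this step.

**Probe$(\tau)$.** Select each $z\in\operatorname{supp}\nu$ independently with probability $\min\{1,\tau^2\nu(z)\omega(z)/(\kappa R)\}$. Let $\varepsilon_z$ be an independent uniform sign if $z$ is selected, and $0$ otherwise. Put $\ell(g)=\sum_z\varepsilon_zg(z)/\omega(z)$. Compute

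$$\hat g\in\operatorname*{argmax}_{g\in\mathcal F-\mathcal C}\ \Big\{\ell(g)-\frac{\tau\|g\|^2}{16R}\Big\},\qquad\text{and output}\qquad\frac{\kappa\,\hat g}{1+\|\hat g\|^2/(8R)}.$$

The maximization takes one oracle call for each $f_0\in\mathcal C$, with weights $\nu(z)/\omega(z)$ and labels $f_0(z)+8R\varepsilon_z/(\tau\nu(z))$.

## B. Related Works and Comparisons

**RL with General Function Approximation.** The closest work is Kong et al. (2021). Agarwal et al. (2023) and Zhao et al. (2024) improve the leading regret term but also evaluate an optimization-defined bonus at visited states. Ishfaq et al. (2021) use perturbed regressions instead, refitted in every episode and under an anti-concentration assumption. Theorem 2 needs neither that assumption, nor an oracle for $\mathcal F-\mathcal F$, nor a cover of $\mathcal S\times\mathcal A$.

**Learning with Few Oracle Calls.** Our induction across phases follows the pattern of Agarwal et al. (2014) and Simchi-Levi & Xu (2022). The loop within a phase builds a policy cover, as in Feng et al. (2021). Hu et al. (2026) use $O(H\log\log K)$ calls to density-estimation and planning oracles. They obtain $\sqrt K$ regret for tabular MDPs and $K^{3/4}$ regret for linear MDPs.

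**Oracle Lower Bounds.** Hazan & Koren (2016) and Attias et al. (2026) prove oracle lower bounds for adversarial online learning. Golowich et al. (2024) separate exploration from realizable regression in block MDPs. Our instances are stochastic and can be solved with polynomially many calls, and the question is the exact cost of making fewer. We know of no earlier horizon-dependent trade-off of this kind.

**Sensitivity Estimation.** Algorithm 2 adapts three ideas from linear problems: random probes (Spielman & Srivastava, 2011), grouping points with random signs (Padmanabhan et al., 2023), and iterative reweighting (Cohen & Peng, 2015; Jambulapati et al., 2024). Lemma 1 uses barycentric spanners (Awerbuch & Kleinberg, 2008) and the block argument of Montgomery-Smith (1990).

## C. Proof of Theorem 1

We first show that a query independent of a table is unlikely to reveal it. We then show that the learner's observations are almost independent of each single table.

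### C.1. Analysis of a Single Query

**Lemma 1.** *Let $\mathcal U\subset\mathbb R^n$ be a fixed subspace of dimension at most two. Let $\phi$ have i.i.d. entries from $\mathsf D(p,b)$, where $b\ge1$ and $pb^2\le1/2$. With probability at least $1-Cpb^2\log n-1/n$, every $u\in\mathcal U$ satisfies*

$$\Pr_{v\sim\mathrm{Unif}\{\pm1\}^n}\big[\langle u,v\rangle\ge\langle u,\phi\rangle\big]\ge n^{-C}.$$

*Proof.* Couple $\phi$ with a uniform sign vector $v^0$, independently across coordinates, so that $\phi_z=-1$ whenever $v^0_z=-1$. The entries of $Z=\phi-v^0$ are independent and satisfy

$$\mathbb EZ_z=0,\qquad\mathbb EZ_z^2=p(b^2-1),\qquad\Pr[Z_z\ne0]\le pb.$$

Put $k=\lceil C_0\log n\rceil$ for a large constant $C_0$. Our choice of $S$ ensures $n\ge2k$. View the coordinates as linear functionals on $\mathcal U$, and remove $k$ disjoint pairs of them one after another. Each time, choose a basis of the span of the remaining functionals with the largest absolute determinant, padded to a pair if necessary. Let $I$ be the set of coordinates left over.

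By Cramer's rule, each coordinate in $I$ is a combination of each removed pair with coefficients in $[-1,1]$. Given $u$, call the entry of larger magnitude in a pair its *leader*, breaking ties by index. Every leader has magnitude at least $\|u_I\|_\infty/2$.

Let $D=4\sqrt{\log n}$. Consider three events.

1. *$Z$ vanishes outside $I$.* This fails with probability at most $2kpb$.
2. *$|\langle u_I,\phi_I\rangle|\le D\|u_I\|_2$ for all $u\in\mathcal U$.* Let $\Pi$ project orthogonally onto $\{u_I:u\in\mathcal U\}$. Hoeffding's inequality gives $\|\Pi v^0_I\|_2\le\sqrt{8\log n}$ except with probability $4n^{-2}$. Markov's inequality gives $\|\Pi Z_I\|_2\le1$ except with probability $2pb^2$.
3. *For all $u\in\mathcal U$, at least $k/4$ leaders $z$ have $u_zv^0_z\le0$.* The leaders and their signs are determined by the signs of $4k$ linear functionals on $\mathcal U$, which form at most $16k+1$ patterns. Each pattern fails with probability at most $e^{-k/8}$.

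All three events hold with the stated probability. On their intersection,

$$\langle u,\phi\rangle\le\|u_{I^c}\|_1+\big(D\|u_I\|_2-\tfrac k4\|u_I\|_\infty\big).$$

A uniform $v$ attains $\|u_{I^c}\|_1$ on $I^c$ with probability at least $4^{-k}$. It remains to bound the probability that $\langle u_I,v_I\rangle$ is at least the term in parentheses. If that term is nonpositive, the probability is at least $1/2$.

Otherwise normalize $\|u_I\|_2=1$ and put $r=\lceil8D^2\rceil$. Then $\|u_I\|_\infty^2<16D^2/k^2\le1/(2r)$. So $I$ splits greedily into $r$ blocks, each of squared norm at least $1/(2r)$. By the Paley–Zygmund inequality and symmetry, a block's signed sum is at least half its norm with probability at least $3/32$. If this happens in every block, the total is at least $\sqrt{r/8}\ge D$. Finally, $4^{-k}(3/32)^r\ge n^{-C}$. □

**Lemma 2.** *There is a set $\mathcal V$ of $n^{O(1)}$ sign vectors with two properties.*

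1. *It meets every halfspace that contains at least an $n^{-C}$ fraction of the cube, with $C$ as in Lemma 1.*
2. *For all tables and all $\gamma>0$, $\dim_E(\mathcal F,\gamma)=O((H+\log n)^2)$.*

*Proof.* Draw $\lceil2(n+1)^2n^C\rceil$ independent uniform sign vectors. By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. A union bound gives the first property with probability at least $3/4$.

Call a sequence $(z_j,v_j,v'_j)$ *fresh* if

$$(v_j(z_j),v'_j(z_j))\ne(v_j(z_i),v'_j(z_i))\quad\text{for all }i<j.$$

Its points are necessarily distinct. Every eluder sequence yields a fresh sequence, because a difference of two members of $\mathcal F$ depends only on the values of their two generating vectors.

Consider fresh sequences of decoys of length $L$. The expected number with $v_j=v_j'$ for all $j$ is at most $(n|\mathcal V|)^L2^{-\binom L2}$, since $v_2,\dots,v_L$ must then be distinct. The expected number using $2L$ distinct decoys is at most $(n|\mathcal V|^2)^L(3/4)^{\binom L2}$. Hence, for some $L=O(\log n)$, neither kind exists with probability at least $3/4$. Fix a set $\mathcal V$ for which both events hold.

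Now take any fresh sequence of decoys and tables. A given vector $v$ occurs in at most $3(L+3H)$ of its pairs. To see this, restrict to the occurrences at which $v(z_j)$ takes one fixed value among its at most three values. Along this subsequence the partner of $v$ must take a new value each time. This happens at most $L$ times with decoy partners and at most three times with each table.

At most $L$ pairs repeat a single decoy. Every other pair contains a table or meets a fixed maximal family of disjoint decoy pairs, which has at most $L$ members. The length is therefore at most $L+3(2L+H)(L+3H)$. □

Gridding $\alpha_0$ and $\alpha_1$ gives $\log\mathcal N(\mathcal F,\gamma)=O(\log(2KHA))$ at the scale $\gamma$ of Section 2.2. Since $\log n=O(\log(2KHA))$, the bound on $d$ follows.

Say that a query *exposes* $\phi_h$ if some $\alpha_0+\alpha_1\phi_h\in\mathcal F$ has strictly smaller loss than every member of $\mathcal F_0$.

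**Lemma 3.** *A fixed query exposes $\phi_h$ with probability at most $Ct\log(n)/A+1/n$.*

*Proof.* Let $w_z$ be the total weight at $z$, and $\bar y_z$ the weighted sum of the labels there. Up to terms independent of $v$, the loss of $\alpha_0+\alpha_1v$ is

$$\alpha_1^2\sum_zw_zv_z^2-2\langle u,v\rangle,\qquad u=\alpha_1(\bar y-\alpha_0w).$$

Apply Lemma 1 to $\mathcal U=\operatorname{span}(\bar y,w)$, and use (2). On the resulting event, Lemma 2 supplies, for every $(\alpha_0,\alpha_1)$, a decoy $v$ with $\langle u,v\rangle\ge\langle u,\phi_h\rangle$. Also $v_z^2=1\le\phi_h(z)^2$. So $\alpha_0+\alpha_1v\in\mathcal F_0$ has no greater loss than $\alpha_0+\alpha_1\phi_h$. □

### C.2. Analysis of the Interaction

We bound the regret averaged over the tables, so we may assume that the learner is deterministic. In the *null run*, it faces the true transitions, fair-coin final rewards and the oracle for $\mathcal F_0$. Its *view* $O$ lists all observed states and coins. The view determines the visited pairs $z_h^k$ and all queries.

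**Lemma 4.** *The law of $(\phi_1,\dots,\phi_H,O)$ in the null run is within total variation $1/(100A^2)$ of a law $\mathbb Q$ with the following property. For each $h$, the table $\phi_h$ has its prior distribution and is independent of $O$.*

*Proof.* Let $\mathbb P_0$ be the law under which the tables have their prior distribution and, independently, all states and coins are uniform. The null run has density $\prod_k\prod_{h<H}S\,P_h(s^k_{h+1}\mid z_h^k)$ with respect to $\mathbb P_0$.

Call a view *simple* if no state is seen twice at the same step. Put $\chi_h(s)=(\mathbb I\{s\in G_h\}-q_h)/(1-q_h)$, which has prior mean zero. Let $\mathbb Q$ have density

$$\prod_{k\le K}\prod_{h<H}\big(1+\phi_h(z_h^k)\,\chi_{h+1}(s^k_{h+1})\big)$$

on simple views, and density $1$ on the others. Each factor is the value that $S\,P_h(s_{h+1}^k\mid z_h^k)$ would take if $|G_{h+1}|$ were exactly $q_{h+1}S$. In particular, it is nonnegative.

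Fix $h$ and a simple view. Integrate out $\phi_1,\dots,\phi_{h-1}$ in increasing order. At its turn, $\phi_j$ appears only through the independent mean-zero variables $\phi_j(z_j^k)$, so its factors integrate to one. Then integrate out $\phi_H,\dots,\phi_{h+1}$ in decreasing order. At its turn, $\phi_j$ appears only through the independent mean-zero variables $\chi_j(s_j^k)$. No factors remain. Hence $\mathbb Q$ is a probability law with the claimed marginals.

On balanced tables and simple views, the null density is at least $(1+\xi)^{-KH}$ times that of $\mathbb Q$. Under $\mathbb Q$, the view is not simple with probability at most $HK^2/S$. By Chebyshev's inequality and $q_h\ge1/(2A)$, the tables are unbalanced with probability at most $2HA/(\xi^2S)$. The total variation is thus at most

$$KH\xi+\frac{HK^2}S+\frac{2HA}{\xi^2S}\le\frac1{100A^2}.\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal E_k$ be the event that some query in the run exposes a table, or that $z_H^k$ is a spike of $\phi_H$. Lemmas 3 and 4 give, for sufficiently small $c$,

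$$\Pr_{\rm null}[\mathcal E_k]\le NH\Big(\frac{Ct\log n}A+\frac1n\Big)+p_H+\frac1{100A^2}\le0.05.$$

The *hybrid run* uses the true rewards but keeps the oracle for $\mathcal F_0$. By Lemma 4 and $b_H\le2A$, we have $\mathbb E_{\rm null}\,\phi_H(z_H^k)^2\le3$. Also $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$ for $|x|\le\frac14$. The chain rule bounds the divergence from the null run to the hybrid run, tables included, by $12K\eta^2$. Pinsker's inequality then gives $\Pr_{\rm hybrid}[\mathcal E_k]\le0.1$.

The true run agrees with the hybrid run until a table is exposed. So episode $k$ of the true run ends on a spike with probability at most $0.1$, and its expected reward is at most $\frac12+\eta(1+0.1b_H)$.

On the other hand, with probability at least $0.4$ the tables are balanced and $s_1\in G_1$. A policy that plays a spike whenever one is available then ends on a spike. Hence $\mathbb EJ(\pi^*)\ge\frac12+\eta(0.4b_H-1)$. Since $b_H\ge15$,

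$$\mathbb E\,\mathrm{Regret}(K)\ge K\eta(0.3b_H-2)\ge K\eta t_H/6=\tfrac1{600}\min\{K,\ t_H\sqrt K\}.$$

Some choice of the tables attains this average. □

**Remark 1.** Kong et al. (2021) use a fixed initial state and deterministic rewards. The construction fits that model with two extra steps. The first draws $s_1$. The last pays the Bernoulli outcome, encoded as one of two fixed states. Its reward function contributes one known sign vector to $\mathcal F_0$, which is counted like a table in Lemma 2.

## D. Properties of the Envelope

The oracle is called only in phases with $n_\epsilon\le K$. In such phases $\kappa,m,t_H\le K$ and $\epsilon,R_h,\sigma_{h,\lambda}\ge1/K$, so there are at most $\iota$ levels. We assume these bounds from now on. Define

$$\mathcal G=\{a(f-f'):f,f'\in\mathcal F,\ 0\le a\le\kappa\},\qquad\psi_\sigma(y)=\sqrt{\sigma^2+y^2}-\sigma.$$

Every subset of $\mathcal G$ has an internal sup-norm cover of radius $O(K\gamma)$ and log-size $O(d\iota)$. The function $\psi_\sigma$ is $1$-Lipschitz, and $\psi_\sigma(y)/y^2$ decreases in $|y|$. Moreover,

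$$|y|-\sigma\le\psi_\sigma(y)\le\min\Big\{|y|,\frac{y^2}{2\sigma}\Big\},\qquad\Big(\sigma^2+\sum_iy_i^2\Big)^{1/2}\le\sigma+\sum_i\psi_\sigma(y_i).\tag{3}$$

### D.1. Statement

**Proposition 1.** *Suppose $|\operatorname{supp}\nu|\le KA$, $\mathcal C\subset\mathcal F$, $|\mathcal C|\le3$ and $\sigma\in[1/K,1]$. Algorithm 2 makes $\widetilde O(d^2/\zeta)$ calls and returns $E\subset\mathcal G$ with $|E|\le m$. Moreover:*

1. *Every $g\in E$ satisfies $\nu(\psi_\sigma(g))\le2m\kappa^2R$.*
2. *With probability at least $1-2^{-10\iota}$, every $g\in\mathcal F-\mathcal C$ with $\nu(\psi_\sigma(g))\le R$ satisfies*
$$\nu\big((|g|-t'\omega)_+\big)\le\zeta R/t'\quad\text{for all }t'\ge1.$$

### D.2. Two Counting Lemmas

**Lemma 5.** *Let $g_1,\dots,g_L\in\mathcal G$, $\alpha\ge1/(2K)$ and $B\ge1$. Suppose $|g_j(z_j)|\ge\alpha$ for all $j$, and*

$$\sum_j\sum_{i<j}\min\{g_j(z_i)^2,\alpha^2\}\le BL\alpha^2.$$

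*Then $L=O(Bd\iota^2)$.*

*Proof.* Write $g_j=a_j(f_j-f'_j)$, so that $a_j\in[\alpha/2,\kappa]$. There is a set $I$ of $\Omega(L/\iota)$ indices on which $a_j\in(a/2,a]$ for a common $a\le2\kappa$.

Keep each index of $I$ independently with probability $p=|I|/(32BL)$. Then delete each kept $j$ whose inner sum over kept $i<j$ exceeds $\alpha^2/16$. By Markov's inequality, the expected number of survivors is at least

$$p|I|-16p^2BL=\frac{|I|^2}{64BL}.$$

For a survivor $j$, the function $f_j-f_j'$ has magnitude at least $\alpha/a$ at $z_j$, and Euclidean norm at most $\alpha/(2a)$ on the earlier survivors. Since $\alpha/(2a)\ge\gamma$, there are at most $d$ survivors. □

**Lemma 6.** *Let $g_1,\dots,g_L\in\mathcal G$.*

1. *If $g_j(z_j)^2>K^{-2}+\sum_{i<j}g_i(z_j)^2$ for all $j$, then $L=O(d\iota^3)$.*
2. *Let the measures $\mu_j$ have mass at most one, and let $\Gamma\ge1/K$. If $\mu_j(\psi_\sigma(g_j))>\Gamma\ge\sum_{i<j}\mu_i(\psi_\sigma(g_j))$ for all $j$, then $L=O(d\iota^4)$.*

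*Proof.* For part 1, pass to $\Omega(L/\iota)$ indices with $|g_j(z_j)|\in[\alpha,2\alpha)$ for a common $\alpha\ge1/K$. Reverse their order and apply Lemma 5 with $B=4$.

For part 2, values of $\psi_\sigma(g_j)$ below $\Gamma/2$ contribute at most $\Gamma/2$ to its integral. The other values lie in $O(\iota)$ dyadic ranges. So there is a common $y\ge\Gamma/2$ such that $\Omega(L/\iota)$ indices satisfy

$$\mu_j\{\psi_\sigma(g_j)\ge y\}\ge\frac{\Gamma}{C\iota y}.$$

Keep these indices, and draw $z_j$ from $\mu_j$ conditioned on this event. Then $\mathbb E\sum_{i<j}\psi_\sigma(g_j(z_i))\le C\iota y$ for each $j$.

Let $\alpha\ge y$ solve $\psi_\sigma(\alpha)=y$. We have $|g_j(z_j)|\ge\alpha$, and $\min\{x^2,\alpha^2\}\le\alpha^2\psi_\sigma(x)/y$ for all $x$. Hence some realization satisfies Lemma 5 with $B=C\iota$. □

### D.3. Proof of Proposition 1

**Size.** The additions within one stage satisfy part 1 of Lemma 6. There are $O(\iota)$ stages, so $|E|\le m$. Step 2 is therefore executed at most $m+2\iota$ times, each with $O(\iota M)$ calls.

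**Part 1.** Every probe output has $\|g\|^2\le2\kappa^2R$, since $y/(1+y)^2\le1/4$ for $y\ge0$. The quantity $\Phi=\nu(\sum_{g\in E}g^2/\omega)$ halves in Step 1 and grows by at most $2\kappa^2R$ with each addition. So $\Phi\le2m\kappa^2R$. At the end $\bar\sigma=\sigma$, and every $g\in E$ satisfies $\psi_\sigma(g)\le\omega-\sigma\le\sum_{g'\in E}g'^2/\omega$.

**Success of a probe.** Fix the current $\omega$, and define

$$W(z)=\sup\{|g(z)|:g\in\mathcal F-\mathcal C,\ \|g\|^2\le8R\}.$$

Call $\tau$ *heavy* if $\tau^2\nu(\omega\,\mathbb I\{W>\tau\omega\})\ge\zeta R/(12\iota)$. Put $p_*=\zeta/(12\iota\kappa)$. We claim that a probe with heavy $\tau$ finds a function to add with probability at least $p_*/16$.

The selection probabilities on $\{W>\tau\omega\}$ sum to at least $p_*$. So some point $z$ of this set is selected with probability at least $p_*/2$. Condition on the selected set, and take $g^\circ\in\mathcal F-\mathcal C$ with $\|g^\circ\|^2\le8R$ and $|g^\circ(z)|>\tau\omega(z)$. By symmetry of the signs, $\ell(g^\circ)\ge\tau$ with probability at least $1/4$.

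In that case the optimal objective is at least $\tau/2$, which means $\ell(\hat g)\ge\frac\tau2\big(1+\|\hat g\|^2/(8R)\big)$. Thus, with probability at least $p_*/8$, the output $g$ satisfies $\ell(g)\ge\kappa\tau/2$.

Let $\mathcal G_0$ be the set of $g\in\mathcal G$ with $\|g\|^2\le2\kappa^2R$ and $|g|\le\omega$ on $\operatorname{supp}\nu$. For fixed $g\in\mathcal G_0$, the sum $\ell(g)$ has independent centered terms bounded by $1$, with total variance at most $2\kappa\tau^2$. Bernstein's inequality gives $\Pr[\ell(g)\ge\kappa\tau/4]\le e^{-\kappa/67}$.

Take a union bound over a cover of $\mathcal G_0$. Passing to the cover changes $\ell$ by $O(K^3A\gamma)<\kappa/4$. So, except with probability $e^{-\kappa/100}\le p_*/16$, every $g\in\mathcal G_0$ has $\ell(g)<\kappa\tau/2$. The output therefore lies outside $\mathcal G_0$ with probability at least $p_*/16$, which proves the claim.

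**Part 2.** By the choice of $M$ and a union bound, with probability at least $1-2^{-10\iota}$ no stage ends while some $\tau$ is heavy. There are at most $3\iota$ scales, and each point with $W>\omega$ satisfies $\tau\omega<W\le2\tau\omega$ for one of them. Hence, at the end of every stage,

$$\nu\big(W^2\omega^{-1}\,\mathbb I\{W>\omega\}\big)\le\zeta R.\tag{4}$$

Fix $g\in\mathcal F-\mathcal C$ with $\nu(\psi_\sigma(g))\le R$. Wherever $|g|\le\omega$, we have $g^2/\omega\le3\psi_\sigma(g)$. Initially $\omega\ge2\ge|g|$, so $\|g\|^2\le4R$.

Suppose $\|g\|^2\le4R$ before a stage. Step 1 halves $\omega$ and Step 2 can only increase it. So $\|g\|^2\le8R$ at the end of the stage, and thus $|g|\le W$. By (4), in fact $\|g\|^2\le3R+\zeta R\le4R$.

By induction, $|g|\le W$ at termination. Finally, $(|g|-t'\omega)_+\le W^2\,\mathbb I\{W>\omega\}/(t'\omega)$, and (4) completes the proof. □

## E. Proof of Theorem 2

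### E.1. Concentration

Fix a phase and condition on the earlier ones. For a policy $\tilde\pi$ run without a cap, let

$$\mu^{\tilde\pi}_{h,\lambda}(s,a)=\Pr[s_h=s,\ a_h=a,\ \Lambda_h=\lambda].$$

Let $\rho_{h,\lambda}$ be the sum of these measures over the policies of the rounds played so far in the phase. Let $\rho_h$ be the corresponding sum of the laws of $x_h$. When $(h,\lambda)$ is understood, write $\psi=\psi_{\sigma_{h,\lambda}}$. For a function $D\ge0$ on $\mathcal S\times\mathcal A$, put

$$D^\lambda(x)=\max_aD(s,a)\,\mathbb I\{\lambda_h(x,a)=\lambda\}.$$

**Lemma 7.** *With probability at least $1-\delta/(2\iota)$, the following hold in every round of the phase, for all $h$ and $\lambda$.*

1. *For every $g\in\mathcal G$, each of $\nu_{h,\lambda}(\psi(g))$ and $\rho_{h,\lambda}(\psi(g))$ is at most twice the other plus $R_h/8$.*
2. *For all $f,f'\in\mathcal F$, the function $D=(|f-f'|-t_h\omega_{h,\lambda})_+$ satisfies $\rho_h(D^\lambda)\le4HA\,\nu_{h,\lambda}(D)+R_h\lambda/100$.*
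3. *Every fit $f=\mathrm{Fit}_h(V)$ made by the algorithm satisfies $\rho_{h,\lambda}(\psi(f-\mathcal T_hV))\le R_h/8$.*
4. *$|\bar X-\mathbb EX_1(x_1)|\le\epsilon/(256H)$.*

*Proof.* We use Freedman's inequality in the following form. If $Z_k$ are martingale differences bounded by $B$ and $0<u\le1/B$, then with probability at least $1-\delta'$, at all times,

$$\sum_kZ_k\le u\sum_k\mathbb E_{k-1}Z_k^2+\frac{\log(1/\delta')}u.$$

In particular, a sum of adapted $[0,B]$-valued variables and the sum of their conditional means are within a factor of two of each other, up to an additive $O(B\log(1/\delta'))$.

Every function $D$, $V_h$ or $X_h$ that can arise is determined by at most $\iota(m+2)$ members of $\mathcal F\cup\mathcal G$, and is $O(K^2)$-Lipschitz in them. These families therefore have fixed covers of radius $O(K^3\gamma)$ and log-size $O(md\iota^2)$. We take union bounds over these covers. The total rounding error over $K$ episodes is $O(1)$. Note also that $\beta/n_\lambda\le R_h\sigma_{h,\lambda}/100$.

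A $\lambda$-capped episode agrees with an uncapped one as long as the level is at most $\lambda$. So its contribution to $n_\lambda\nu_{h,\lambda}$ has conditional mean $\mu^{\tilde\pi}_{h,\lambda}$. Part 1 follows by using the cover of $\mathcal G$ with $B=2\kappa$, which gives an additive term of at most $\beta/n_\lambda$.

For part 2, apply the same bound to $D^\lambda(x_h)$, counted as zero after an interruption. Then use $\tilde\pi_h(a\mid x)\ge1/(2HA)$ to bound the maximum over actions by $2HA$ times the weighted sum.

For part 3, fix $f$ and $V$, and put $g=f-\mathcal T_hV$. The excess squared loss of $f$ over $\mathcal T_hV$ in episode $k$ is bounded by $4$. Its conditional mean is $\mathbb E_{k-1}g^2$, and its conditional second moment is at most $16\,\mathbb E_{k-1}g^2$. By Assumption 1, the fitted function has nonpositive total excess loss. Freedman's inequality gives $\sum_k\mathbb E_{k-1}g^2\le\beta$. The $\lambda$-capped episodes alone contribute at least $n_\lambda\rho_{h,\lambda}(g^2)$ to this sum, and (3) gives the claim.

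Part 4 follows from Hoeffding's inequality, since $\sqrt{\beta/n_\epsilon}\le\epsilon/(256H)$. □

At most $\iota$ phases call the oracle, and Algorithm 2 runs at most $KH\iota$ times. So all conclusions of Lemma 7 and Proposition 1 hold together with probability at least $1-\delta$. We work on this event and ignore the budget until the end.

### E.2. Analysis of the Planner

Let $e_h=Q_h-\mathcal T_hV_{h+1}$. By the clipping of $Q_h$, we have $|e_h|\le\min\{1,|\hat q_h-\mathcal T_hV_{h+1}|\}$. The next lemma is where recursion (1) enters.

**Lemma 8.** *When a phase ends, every policy $\pi$ satisfies*

$$\mathbb E_\pi\sum_h|e_h(s_h,a_h)|\le(\epsilon+\mathbb E_\pi\Lambda_H)/32.$$

*Proof.* Set $X^*_{H+1}=0$. With $\lambda=\lambda_h(x,a)$, define

$$Y_h^*(x,a)=\big(|e_h|/H+P_hX^*_{h+1}(\cdot,\lambda)\big)(s,a)-\theta\lambda,\qquad X_h^*=\big(\max_aY_h^*(\cdot,a)\big)_+.$$

Then $X_h^*\in[0,1]$, and dynamic programming gives

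$$\mathbb E_\pi\sum_h\big(|e_h|/H-\theta\Lambda_h\big)\le\mathbb EX_1^*(x_1).\tag{5}$$

Let $U_h=(X_h^*-X_h)_+$ measure the failure of optimism. We prove by backward induction that

$$\rho_h(U_h)\le R_{h-1}/8.\tag{6}$$

This is trivial at $h=H+1$. Assume it at $h+1$, fix $\lambda$, and put

$$g_1=\mathcal T_h\big[(X_{h+1}+U_{h+1})(\cdot,\lambda)\big]-f_{h,\lambda},\qquad g_2=r_h-\hat r_h,\qquad g_3=\mathcal T_hV_{h+1}-\hat q_h.$$

Since $X_{h+1}+U_{h+1}=\max\{X_{h+1},X^*_{h+1}\}\in[0,1]$, Assumption 1 places all three functions in $\mathcal F-\{f_{h,\lambda},\hat r_h,\hat q_h\}$.

The induction hypothesis gives $\rho_{h,\lambda}(P_hU_{h+1}(\cdot,\lambda))\le\rho_{h+1}(U_{h+1})\le R_h/8$. With part 3 of Lemma 7 and the Lipschitz property of $\psi$, this yields $\rho_{h,\lambda}(\psi(g_i))\le R_h/4$. Part 1 of Lemma 7 then gives $\nu_{h,\lambda}(\psi(g_i))\le R_h$.

Put $D_{i,\lambda}=(|g_i|-t_h\omega_{h,\lambda})_+$. Proposition 1 and equation (1) give

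$$\nu_{h,\lambda}(D_{i,\lambda})\le\frac{\zeta R_h}{t_h}=\frac{\zeta R_{h-1}}t=\frac{R_{h-1}}{200HA\iota}.$$

Whenever $\lambda_h(x,a)=\lambda$,

$$Y_h^*-Y_h\le|g_3|+g_1-g_2-3t_h\omega_{h,\lambda}\le\sum_{i=1}^3D_{i,\lambda}.$$

So $U_h\le\sum_{i,\lambda}D_{i,\lambda}^\lambda$. There are at most $\iota$ levels, and they sum to at most $2$. Part 2 of Lemma 7 now gives $\rho_h(U_h)\le0.06R_{h-1}+0.06R_h\le R_{h-1}/8$, which proves (6).

By the stopping rule, part 4 of Lemma 7 and (6),

$$\mathbb EX_1^*(x_1)\le\frac\epsilon{64H}+\frac\epsilon{256H}+\frac{R_0}8\le\frac\epsilon{32H}.$$

Substitute this into (5), and use $\Lambda_h\le\Lambda_H$. □

**Lemma 9.** *A phase has at most $H\iota m+1$ rounds.*

*Proof.* Consider a completed round that does not end the phase, and let $\pi$ be its new greedy policy. Part 4 of Lemma 7 gives $\mathbb EX_1(x_1)>\epsilon/(128H)$.

Let $E^+_{h,\lambda}$ consist of $E_{h,\lambda}$ together with $f_{h,\lambda}-\mathcal T_hX_{h+1}(\cdot,\lambda)$ and $r_h-\hat r_h$. Take $a=\pi_h(x)$ and $\lambda=\lambda_h(x,a)$. Inequalities (3) and the identity $\theta\lambda=5t_h\sigma_{h,\lambda}$ give

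$$X_h(x)\le\Big(P_hX_{h+1}(\cdot,\lambda)+3t_h\sum_{g\in E^+_{h,\lambda}}\psi(g)\Big)(s,a).$$

The policy $\tilde\pi$ follows $\pi$ for a whole episode with probability at least $1/2$. Unrolling the inequality therefore yields

$$\frac\epsilon{128H}<6\sum_{h,\lambda}t_h\sum_{g\in E^+_{h,\lambda}}\mu^{\tilde\pi}_{h,\lambda}(\psi(g)).$$

The sum has at most $3H\iota m$ terms. So some $(h,\lambda,g)$ satisfies $\mu^{\tilde\pi}_{h,\lambda}(\psi(g))>\Gamma_h:=5m\kappa^2R_h$. However, $\rho_{h,\lambda}(\psi(g))\le\Gamma_h$ by part 1 of Proposition 1 and parts 1 and 3 of Lemma 7.

The next round adds $\mu^{\tilde\pi}_{h,\lambda}$ to $\rho_{h,\lambda}$. By part 2 of Lemma 6, each pair $(h,\lambda)$ accounts for at most $m$ such rounds. □

### E.3. Regret Decomposition

Write $\mathrm{cost}(\pi)=\mathbb E_\pi\sum_hc_h(s_h,a_h)$.

**Lemma 10.** *In phase $\epsilon$, every policy satisfies $|\mathrm{cost}(\pi)-\Delta(\pi)|\le\Delta(\pi)/2+\epsilon$.*

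*Proof.* The claim holds for $\epsilon=1$ and $c_h\equiv0$. Assume it in phase $\epsilon$. At the end of that phase, let $e(\pi)=\mathbb E_\pi\sum_he_h(s_h,a_h)$. Since $\Lambda_H\le\epsilon+2\sum_hc_h(s_h,a_h)$, Lemma 8 and the hypothesis give

$$|e(\pi)|\le(4\epsilon+3\Delta(\pi))/32.$$

Let $\mathrm{cost}'$ refer to the new costs $V_h-Q_h$, and put $B=\mathbb EV_1(s_1)-J(\pi^*)$. Telescoping along a trajectory gives

$$B+\Delta(\pi)=\mathrm{cost}'(\pi)+e(\pi).$$

Taking $\pi=\pi^*$ shows $B\ge-\epsilon/8$. Taking the policy greedy for $Q$, whose new cost is zero, shows $B\le\epsilon/8$. Hence $|\mathrm{cost}'(\pi)-\Delta(\pi)|\le\Delta(\pi)/2+\epsilon/4$, which implies the claim for phase $\epsilon/2$. □

*Proof of Theorem 2.* A $\lambda$-capped episode has cost at most $H\lambda$. By Lemma 10, its regret is at most $4H\lambda$.

Suppose phase $\epsilon$ lasts $k$ episodes. Each round begins with level $\epsilon$, and $\lambda n_\lambda\le2\epsilon n_\epsilon$. So the phase has regret at most $8H\iota\epsilon k$, even if it is cut short.

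By Lemma 9, $k\le(H\iota m+1)\iota n_\epsilon$. This also holds trivially when $n_\epsilon>K$. Since $\epsilon^2n_\epsilon=\widetilde O(d^6H^4t_H^2)$,

$$\epsilon k\le\sqrt{K\cdot\epsilon^2k}=\widetilde O\big(d^{7/2}H^{5/2}\,t_H\sqrt K\big).$$

Summing over the $O(\iota)$ phases, and multiplying by $H$ to undo the normalization, gives the regret bound.

There are $\widetilde O(dH)$ rounds in total. Each deploys at most $\iota$ policies and makes $\widetilde O(Hd^2/\zeta)$ calls. The total number of calls is therefore at most $N_0A/t\le N$ for a suitable $N_0=\widetilde O(d^3H^3)$, so the budget is never exceeded on our event. □
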